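# The smallest anomalous cluster visible to spectral embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers a network of p-values which are uniform except within a small anomalous cluster. We ask how small a cluster spectral embedding can find when the entries may first be transformed in any way. For alternatives whose distribution function varies regularly at zero with index $\alpha$, we obtain the threshold with its exact constant, and prove that no measurable transformation does better. For $\mathrm{Beta}(\alpha,1)$ p-values on $n$ nodes with $\alpha<1/2$, the threshold is $\kappa_\alpha n^\alpha(\log n)^{1/2-\alpha}$. The optimal representation is then neither the logarithm, nor a significance indicator, nor a truncated likelihood ratio. It solves an explicit equation, which balances the ordinary noise against the nodes that have collected many small p-values by chance.

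## 1 Introduction

The spectral embedding of a weighted graph depends on how its weights are represented. Gallagher et al. (2019) compare representations through the Chernoff information of the embedded communities. They find that log p-values are preferable to raw p-values when an anomalous cluster generates $\mathrm{Beta}(\alpha,1)$ p-values, and Gallagher et al. (2024) add thresholding to the comparison. That theory requires the cluster to hold a fixed proportion of the nodes. In the motivating cyber-security problem it is tiny: the synthetic experiment of the 2019 paper plants three nodes, with $\alpha=0.2$. How small can the cluster be, and which representation finds the smallest?

For a fixed light-tailed representation, the answer comes from the phase transition for spiked matrices (Baik et al., 2005; Féral and Péché, 2007; Benaych-Georges and Nadakuditi, 2011). The cluster size $k$, times the shift in mean, must exceed $\sqrt n$ null standard deviations. Optimising this criterion leads to the likelihood ratio (Deshpande and Montanari, 2015), or to the score function for weak signals (Lesieur et al., 2015; Perry et al., 2018). When $\alpha<1/2$ the likelihood ratio has infinite variance and the optimisation has no solution. Kannan and Vempala (2016) showed that such a divergence can be exploited. In a Gaussian model, row sums of a truncated likelihood ratio find clusters of size $n^\alpha$, up to logarithmic factors.

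This paper determines the spectral threshold over all representations, which may be unbounded, non-monotone and dependent on $n$. For $\alpha>1/2$ it equals the value predicted by the classical criterion. For $\alpha<1/2$ there is a second obstruction. Emphasising small p-values creates rows of unusually large norm, which we call hubs, and their eigenvectors displace that of the cluster. The best compromise is found among p-values of order $(\log n)/n$.

Hub eigenvalues of sparse matrices with bounded weights were located by Tikhomirov and Youssef (2021) and Alt et al. (2021), and our construction uses the former result. The spiked transition for sparse noise is known when degrees grow faster than $\log n$ (Dumitriu et al., 2026), a regime which excludes the optimum found here. Our contribution is to solve the optimisation over representations and to prove a converse covering all of them.

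## 2 Spectral embedding with a small anomalous cluster

### 2.1 The model

**Definition 1** (Anomalous cluster model). Let $S\subset\{1,\dots,n\}$ have $k$ elements. The p-values $p_{ij}=p_{ji}$, $i<j$, are independent. They have density $g$ if $i,j\in S$ and are uniform on $(0,1)$ otherwise. The density $g$ is fixed, non-increasing and not uniform, and for some $\alpha\in(0,1]$,
$$g(ux)/g(u)\to x^{\alpha-1}\quad\text{as }u\to0,\text{ for every }x>0.$$

Let $G$ be the distribution function of $g$, and write
$$L=\log n,\qquad u_n=L/n,\qquad \chi_n^2=\int_{u_n}^1(g-1)^2,\qquad v=\mathbf 1_S/\sqrt k .$$

### 2.2 Spectral clustering

**Definition 2** (Representation and overlap). A representation is a sequence of measurable functions $f_n:(0,1)\to\mathbb R$. It gives a matrix $\mathbf W$ with entries $f_n(p_{ij})$ and zero diagonal. Let $\hat v_1,\hat v_2,\dots$ be orthonormal eigenvectors of $\mathbf W$, in decreasing order of eigenvalue magnitude, with a uniformly random basis used in any repeated eigenspace. The overlap of the $d$-dimensional embedding with the cluster is
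$$\Omega_d=\sum_{j=1}^d(v^\top\hat v_j)^2 .$$

We regard the cluster as visible when $\Omega_d$ stays away from zero, as is usual for spiked matrices. Our positive results also give exact recovery, by the following procedure modelled on Alon et al. (1998).

**Algorithm 1** Spectral recovery of the cluster

**Input:** p-values, representation $f_n$, size $k$, mean $\bar p<1/2$ of $g$

1. Compute $\hat v_2$.
2. Let $\hat S$ index its $k$ entries of largest magnitude.

**Output:** the nodes $i$ with $k^{-1}\sum_{j\in\hat S\setminus\{i\}}p_{ij}<(\bar p+1/2)/2$

### 2.3 Threshold theorem

With the constant $\kappa_\alpha$ of Lemma 1 below, define
$$k_n^*=\begin{cases}\kappa_\alpha\sqrt L/G(u_n),&\alpha<1/2,\\ \sqrt n/\chi_n,&\alpha\ge1/2.\end{cases}\tag{1}$$

**Theorem 1** (Threshold over all representations). *Suppose $k/k_n^*\to c<\infty$.*

*(a) If $c<1$, then $\Omega_d\to0$ in probability, for every representation and every fixed $d$.*

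*(b) If $c>1$, there is a representation for which $\Omega_2$ converges in probability to a positive constant, $|\hat S\triangle S|=o_P(k)$, and Algorithm 1 returns $S$ with probability tending to one.*

For $\alpha\ge1/2$, the representation in (b) is $f_n(p)=g(\max\{p,u_n\})$. For $\alpha<1/2$, it is given in Section 3.2.

### 2.4 Example: Beta p-values

For $g(p)=\alpha p^{\alpha-1}$, Equation (1) gives
$$k_n^*\sim\begin{cases}\kappa_\alpha\,n^\alpha(\log n)^{1/2-\alpha},&\alpha<1/2,\\ 2\sqrt{n/\log n},&\alpha=1/2,\\ \sqrt{(2\alpha-1)n}\,/(1-\alpha),&1/2<\alpha<1.\end{cases}$$
For log p-values the classical criterion reads $k>\alpha\sqrt n/(1-\alpha)$, which is more demanding at every $\alpha<1$. At $\alpha=0.2$, changing the representation lowers the order of the required size from $n^{0.5}$ to $n^{0.2}(\log n)^{0.3}$.

## 3 Choosing the representation

### 3.1 Signal, variance and hubs

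Let $\alpha<1/2$ throughout this section. A *profile* is a non-zero, square-integrable function $\varphi\ge0$ on $(0,\infty)$, used through $f_n(p)=\varphi(p/u_n)$. With $\Psi(r)=(1+r)\log(1+r)-r$, put
$$\mu(\varphi)=\int\varphi(x)\,\alpha x^{\alpha-1}dx,\qquad \sigma(\varphi)^2=\int\varphi^2,\qquad \tau(\varphi)^2=\sup\Big\{\int r\varphi^2:\ r\ge0,\ \int\Psi(r)\le1\Big\}.\tag{2}$$
The first two quantities measure signal and variance, and the third measures hubs. Informally, a row whose rescaled p-values have their intensity raised by a factor $1+r(x)$ occurs with probability about $n^{-\int\Psi(r)}$. So $\tau^2$ describes the largest excess of squared norm among $n$ rows. Define
$$\kappa(\varphi)=\max\{\sigma(\varphi),\tau(\varphi)\}/\mu(\varphi).$$

**Theorem 2** (Threshold of a profile). *Let $\varphi$ be a bounded profile with bounded support, and suppose $kG(u_n)/\sqrt L\to b<\infty$. If $b<\kappa(\varphi)$, then $\Omega_d\to0$ in probability for every fixed $d$. If $b>\kappa(\varphi)$, the conclusions of Theorem 1(b) hold, with $\Omega_2\to1-\sigma(\varphi)^2/\{b\mu(\varphi)\}^2$.*

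#### 3.1.1 Example: thresholding

Let $\varphi$ be the indicator of $(0,x_0]$. Then $\mu=x_0^\alpha$, $\sigma^2=x_0$ and, by Jensen's inequality, $\tau^2=x_0\Psi^{-1}(1/x_0)$. Taking $x_0=1/\log(4/e)\approx2.59$ gives $\sigma=\tau$ and $\kappa(\varphi)=x_0^{1/2-\alpha}$. Declaring significance at level $2.59(\log n)/n$ therefore attains the optimal order for every $\alpha<1/2$, without knowledge of $g$.

### 3.2 The optimal profile

**Lemma 1** (Optimal profile). *There are constants $D,\gamma>0$ such that the positive function $\psi$ defined by*
$$D\,\psi(x)\{e^{\psi(x)^2}-1+\gamma\}=\alpha x^{\alpha-1}\tag{3}$$
*satisfies, with $r_*=e^{\psi^2}-1$,*
$$\int r_*\psi^2=\int\psi^2,\qquad\int\Psi(r_*)=1.\tag{4}$$
*Put $\kappa_\alpha=\sigma(\psi)/\mu(\psi)$. Every profile satisfies*
$$\kappa_\alpha^2\,\mu(\varphi)^2\le\frac1{1+\gamma}\int(r_*+\gamma)\varphi^2 .\tag{5}$$
*Moreover $\kappa(\varphi)\ge\kappa_\alpha$, with equality exactly when $\varphi$ is a multiple of $\psi$.*

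Theorem 1(b) uses the profile $\min(\psi,x_0)\mathbf 1_{(0,x_0]}$, for a large constant $x_0$ depending on $c$.

**Remark 1.** For large $x$, $\psi$ is asymptotically proportional to the likelihood ratio $x^{\alpha-1}$. For small $x$, $\psi(x)\sim\sqrt{(1-\alpha)\log(1/x)}$. Thus it emphasises moderately small p-values much more than the logarithm does, yet grows more slowly than the logarithm at the extreme ones.

**Remark 2.** At $\alpha=1/3$ we have $0.73<\kappa_\alpha<0.74$ (Section 6.1), against $1.17$ for the indicator in Section 3.1.1.

## 4 Application: a cluster with inflated variance

Suppose the edge statistics are $N(0,1/\alpha)$ within $S$ and $N(0,1)$ elsewhere, and are converted to two-sided p-values. Mills' ratio gives
$$g(u)\sim\sqrt\alpha\,\{\pi u^2\log(1/u)\}^{-(1-\alpha)/2},$$
so Definition 1 applies. The orders of cluster size sufficient for exact recovery compare as follows.

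| Variance in $S$ | Kannan and Vempala (2016) | Theorem 1 |
|---|---|---|
| $1/\alpha=2$ | $\sqrt n\,(\log n)^{1/4}$ | $\sqrt n\,(\log n)^{-1/4}$ |
| $1/\alpha>2$ | $n^\alpha(\log n)^{3/2-3\alpha/2}$ | $n^\alpha(\log n)^{1-3\alpha/2}$ |

The gain is a factor $\sqrt{\log n}$ in both cases. Their method also covers anomalous entries which do not form a submatrix, and ours does not.

## 5 Conclusion

The freedom to transform edge weights lowers the spectral threshold to $k_n^*$ and no further. When $\alpha<1/2$ the gain over log p-values is a power of $n$, and the optimum makes variance and hubs equally limiting.

The converse concerns the overlap of the leading eigenvectors with the cluster. It is not a lower bound for other algorithms, or for other ways of decoding an embedding. Message passing, for example, already beats the spectral constant for planted cliques (Deshpande and Montanari, 2015). The results are asymptotic, and convergence may be slow because the error terms involve powers of $\log n$.

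## References

Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 13.

Alt, J., Ducatez, R., and Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Annals of Probability*, 49.

Bai, Z. and Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33.

Benaych-Georges, F., Bordenave, C., and Knowles, A. (2020). Spectral radii of sparse random matrices. *Annales de l'IHP Probabilités et Statistiques*, 56. arXiv:1704.02945.

Benaych-Georges, F. and Nadakuditi, R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227.

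Bingham, N., Goldie, C., and Teugels, J. (1987). *Regular Variation*. Cambridge University Press.

Deshpande, Y. and Montanari, A. (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 15.

Dumitriu, I., Flynn, J., and Wang, Z. (2026). BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832.

Féral, D. and Péché, S. (2007). The largest eigenvalue of rank one deformation of large Wigner matrices. *Communications in Mathematical Physics*, 272.

Gallagher, I., Bertiger, A., Priebe, C., and Rubin-Delanchy, P. (2019). Spectral clustering in the weighted stochastic block model. arXiv:1910.05534v1.

Gallagher, I., Jones, A., Bertiger, A., Priebe, C., and Rubin-Delanchy, P. (2024). Spectral embedding of weighted graphs. *Journal of the American Statistical Association*, 119.

Kannan, R. and Vempala, S. (2016). Chi-squared amplification: identifying hidden hubs. arXiv:1608.03643.

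Lesieur, T., Krzakala, F., and Zdeborová, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton Conference*.

Perry, A., Wein, A., Bandeira, A., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 46.

Tikhomirov, K. and Youssef, P. (2021). Outliers in spectrum of sparse Wigner matrices. *Random Structures & Algorithms*, 58. arXiv:1904.07985.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $s=1/(1-\alpha)\in(1,2)$. The inverse of $\psi$ is
$$x(y)=(\alpha/D)^s\{y(e^{y^2}-1+\gamma)\}^{-s}.$$
We use $\int F(\psi)\,dx=\int_0^\infty F'(y)x(y)\,dy$ for $F(0)=0$. The integrals in (4) are finite because $1<s<2$, and the first condition becomes
$$\int_0^\infty\frac{y\{(1+y^2)e^{y^2}-2\}}{\{y(e^{y^2}-1+\gamma)\}^s}\,dy=0 .$$
As $\gamma\to0$, the negative part of the integral diverges and the positive part stays bounded. As $\gamma\to\infty$, the reverse holds after multiplication by $\gamma^s$. By continuity there is a root. The integral $\int\Psi(r_*)$ is proportional to $D^{-s}$, so the second condition fixes $D$.

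Convexity gives $\Psi(r)\ge\Psi(r_*)+\psi^2(r-r_*)$. Hence $r_*$ attains the supremum in (2) for $\psi$, and $\tau(\psi)=\sigma(\psi)$.

By (3), $\mu(\varphi)=D\int(r_*+\gamma)\psi\varphi$. In particular $\mu(\psi)=D(1+\gamma)\sigma(\psi)^2$. Cauchy–Schwarz with weight $r_*+\gamma$ now gives (5), with equality only for multiples of $\psi$. The right side of (5) is at most $\max\{\sigma(\varphi),\tau(\varphi)\}^2$. ∎

For Remark 2, take $\alpha=1/3$ and $\gamma=1$ in (3), and impose only the second condition of (4). The resulting gamma integrals give
$$\sigma^2=2\cdot3^{-1/4},\qquad \tau^2=3-\sigma^2<\sigma^2,\qquad \mu=\{2^{-3/4}\Gamma(1/4)\}^{2/3}.$$
This profile shows $\kappa_\alpha\le\sigma/\mu<0.74$. The same Cauchy–Schwarz argument shows $\kappa_\alpha\ge\sqrt{3/2}/\mu>0.73$.

### 6.2 Preliminary estimates

Throughout, $k=O(k_n^*)$ and random limits are in probability. We write $\mathbb E_0$ and $\mathbb E_1$ for expectation under the uniform density and under $g$.

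**Regular variation.** By Karamata's theorem and Potter's bounds (Bingham et al., 1987, Section 1.5), $G(u)\sim ug(u)/\alpha$, and $g_n(x)=u_ng(u_nx)/G(u_n)$ satisfies
$$g_n(x)\to\alpha x^{\alpha-1}\text{ locally uniformly},\qquad g_n(x)\le C_\delta\,x^{\alpha-1}\max(x^\delta,x^{-\delta})\tag{6}$$
for every $\delta>0$. If $\alpha\ge1/2$, then
$$u_ng(u_n)^2=o(\chi_n^2).\tag{7}$$
For $\alpha>1/2$ this holds because the left side tends to zero. For $\alpha=1/2$, use $\int_{u_n}^{xu_n}(g-1)^2\sim u_ng(u_n)^2\log x$ with $x$ arbitrarily large. It follows that $k_n^*=n^{\min(\alpha,1/2)+o(1)}$ and
$$k=O(\sqrt n),\qquad kG(u_n)=O(\sqrt L),\qquad kG(u_n)=o(\sqrt L)\text{ if }\alpha\ge1/2.\tag{8}$$
Suppose $\sup h^2=O(L^{-1}\log L)$ and $\mathbb E_0h^2=O(1/n)$. Since $g\le G(u_n)/u_n$ on $(u_n,1)$,
$$k\,\mathbb E_1h^2\le kG(u_n)\{\sup h^2+O(1/L)\}\to0.\tag{9}$$

**Resolvents.** A *null matrix* $\mathbf H$ is symmetric, of order $N\sim n$, with zero diagonal. Its entries are independent, identically distributed, centred and bounded by $\varepsilon_n\to0$, with $n\mathbb E\mathbf H_{12}^2\to\sigma^2\ge0$.

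Fix $z$ with $\operatorname{Im}z>0$. Let $m=m(z)$ be the Stieltjes transform of the semicircle law on $[-2\sigma,2\sigma]$, so that $m=-1/(z+\sigma^2m)$. For an arbitrary real sequence $\beta_n$, write
$$\mathbf R(\mathbf A)=(\mathbf A+\beta_n\mathbf 1\mathbf 1^\top-z)^{-1}.$$

**Lemma 2.** *Let $x,y$ be unit vectors, jointly independent of $\mathbf H$, with $x^\top\mathbf 1$ and $y^\top\mathbf 1$ both $o_P(\sqrt n)$. Then $x^\top\mathbf R(\mathbf H)y-m\,x^\top y\to0$.*

*Proof.* Write $\mathbf R=\mathbf R(\mathbf H)$. When $\beta_n=0$, we have $\mathbf R_{11}=-1/(z+w^\top\mathbf R^{(1)}w)$, where $w$ is the first row and $\mathbf R^{(1)}$ is the resolvent of the minor. The quadratic form has conditional variance $O(\varepsilon_n^2+1/n)$. Its conditional mean tends to $\sigma^2m$, by the semicircle law under Lindeberg's condition (Bai and Silverstein, 2010, Chapter 2). Thus $\mathbb E|\mathbf R_{11}-m|\to0$.

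Changing $\beta_n$ alters $\mathbf R$ by a rank-one matrix of bounded norm, whose diagonal has bounded $\ell^1$ norm. By exchangeability the last limit holds for every $\beta_n$. This deals with the diagonal terms.

For the other terms, we may project $x,y$ orthogonally to $\mathbf 1$ and condition on them. Expand $\mathbb E|\sum_{i\ne j}x_iy_j\mathbf R_{ij}|^2$ according to the pattern of coincidences among the four indices. The expected product of resolvent entries depends only on the pattern, and its modulus is at most $\mathbb E|\mathbf R_{12}|^2=O(1/n)$. By inclusion–exclusion, its coefficient is a fixed polynomial in the sums $\sum_ix_i^ay_i^b$. These vanish if $a+b=1$ and have modulus at most one if $a+b\ge2$. The total is $O(1/n)$. ∎

**Lemma 3.** *Let $\mathbf A$ be obtained from a null matrix $\mathbf H$ of order $n$ by replacing the off-diagonal entries in $S\times S$ with fresh independent, identically distributed variables. Suppose these are bounded by $\varepsilon_n$ and have variance $o(1/k)$ and mean $\theta_n/k$, where $\theta_n\to\theta\in\mathbb R$. Then $v^\top\mathbf R(\mathbf A)v\to m/(1+\theta m)$.*

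*Proof.* Write
$$\mathbf A=\mathbf H+\theta_nvv^\top+\mathbf E-\mathbf H_S-(\theta_n/k)\mathbf I_S,\tag{10}$$
where $\mathbf E$ is the centred new block and the subscript denotes restriction to $S\times S$. We have $|\theta_n/k|\le\varepsilon_n$ and
$$\mathbb E\operatorname{tr}\mathbf H_S^4=O(k^3/n^2+k^2\varepsilon_n^2/n)\to0.$$
Independence gives $\mathbb E\|\mathbf E\,\mathbf R(\mathbf H)v\|^2\to0$. By the resolvent identity and Lemma 2, $v^\top\mathbf R(\mathbf A-\theta_nvv^\top)v\to m$. The Sherman–Morrison formula completes the proof. ∎

Let $\nu$ be the measure with Stieltjes transform $m/(1+\theta m)$. It has an atom of mass $1-\sigma^2/\theta^2$ at $\theta+\sigma^2/\theta$ when $|\theta|>\sigma$. Its remaining mass lies in $[-2\sigma,2\sigma]$, and has a density if $\sigma>0$.

The next lemma permits rare entries of any size.

**Lemma 4.** *Let $\mathbf A$ be symmetric of order $N\sim n$ with $\|\mathbf A\|=O_P(L)$, and let $x$ be a unit vector. Let $T$ be a set of indices independent of $(\mathbf A,x)$, with $\max_i\mathbb P(i\in T)=o(L^{-2})$. If the symmetric matrix $\mathbf A'$ agrees with $\mathbf A$ outside $T\times T$, then $\|\mathbf R(\mathbf A')x-\mathbf R(\mathbf A)x\|\to0$.*

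*Proof.* Put $y=\mathbf R(\mathbf A)x$. Let $\Delta$ equal $y$ on $T$ and be constant off $T$, with $\mathbf 1^\top\Delta=0$. With high probability $|T|\le N/2$, and then $\|\Delta\|^2\le2\sum_{i\in T}|y_i|^2=o_P(L^{-2})$. Since $y-\Delta$ vanishes on $T$,
$$(\mathbf A'+\beta_n\mathbf 1\mathbf 1^\top-z)(y-\Delta)=x-(\mathbf A-z)\Delta=x+o_P(1).$$
Now apply $\mathbf R(\mathbf A')$, whose norm is at most $1/\operatorname{Im}z$. ∎

### 6.3 Proof of Theorem 1(a)

We pass to subsequences freely.

**Step 1: normalisation.** Let $R\subset(0,1)$ be a set of measure $u_nL^{-6/\alpha}$ on which $f_n$ is furthest from its null median. Put $a_n=\mathbb E_0(f_n\mid R^c)$, $h=f_n-a_n$ and $N=n-k-\lfloor n/L\rfloor$. With $U_j$ independent and uniform, define
$$\sigma_n^2=n\mathbb E_0(h^2\mid R^c),\qquad\theta_n=k\mathbb E_1(h\mid R^c),$$
$$\rho_n=\max\Big\{\rho:\mathbb P\Big(\sum_{j\le N}h(U_j)^2\ge\rho\Big)\ge\frac{L^2}n\Big\},\qquad\Lambda_n^2=\max(\sigma_n^2,\rho_n-\sigma_n^2).$$

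Generate the data in two stages. First draw every p-value conditionally on $R^c$, and apply $h$ to obtain $\mathbf A$. Then independently mark each pair with its probability of falling in $R$, and redraw the marked p-values conditionally on $R$, obtaining $\mathbf A'$. Thus
$$\mathbf W+a_n\mathbf I=\mathbf A'+a_n\mathbf 1\mathbf 1^\top .$$
The set $T$ of nodes in marked pairs is independent of $\mathbf A$. Since $g$ is non-increasing, (6) and (8) give
$$\mathbb P(i\in T)\le n|R|+kG(|R|)=O(L^{-5/2}).$$

If $\Lambda_n=0$, then $\mathbf A=0$. All vectors orthogonal to $\mathbf 1$ and vanishing on $T$ then lie in one eigenspace of $\mathbf W$. This eigenspace has dimension $n-o_P(n)$, and $v$ is within $o_P(1)$ of it. Its basis is uniformly random, so $\Omega_d\to0$. Otherwise we rescale $f_n$ so that $\Lambda_n=1$, and hence $\rho_n\le2$.

**Step 2: an envelope for $h$.** Suppose $|h|\ge y$ on a set of measure $u_nx$, where $L^{-6/\alpha}\le x\le1$. Split the $U_j$ into $l=\lfloor L/\{2\log(4/x)\}\rfloor$ groups, each of size at least $n/(2L)$. Every group meets the set with probability at least $x/4$, so all do with probability at least $n^{-1/2}$. Hence $ly^2\le\rho_n\le2$, which gives
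$$y^2\le C\log(e/x)/L.$$

By Chebyshev's inequality, $a_n$ is within $2/\sqrt n$ of the median. Taking the set above to be $R$, we obtain
$$\sup_{R^c}|h|\le\inf_R|h|+4/\sqrt n\le\varepsilon_n:=C\sqrt{L^{-1}\log L}.$$
Let $h^*$ be the decreasing rearrangement of $|h|\mathbf 1_{R^c}$, and put $\varphi_n(x)=\sqrt L\,h^*(u_nx)$. The two bounds above and monotonicity give
$$\int\varphi_n^2\le1,\qquad\varphi_n(x)^2\le C\log(e/x)\ \ (x\le1),\qquad\varphi_n(x)^2\le1/x\ \ (x\ge1).\tag{11}$$

**Step 3: a change of measure.** Let $r_n\ge0$ be uniformly bounded functions on $(0,1)$, with support of measure $O(u_n)$ and $\int\Psi(r_n)\le(1-\delta)u_n$ for a fixed $\delta>0$. We claim that
$$n\mathbb E_0(r_nh^2\mathbf 1_{R^c})\le\rho_n-\sigma_n^2+o(1)\le1+o(1).\tag{12}$$
Let $\mathbb Q$ make $U_1,\dots,U_N$ independent with density proportional to $1+r_n$. Its relative entropy with respect to $\mathbb P$ is
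$$N\Big\{\int\Psi(r_n)+O(u_n^2)\Big\}\le(1-\delta)L+o(1).$$
Under $\mathbb Q$, the sum $\sum_j(h^2\mathbf 1_{R^c})(U_j)$ has variance $O(\varepsilon_n^2)$ and mean $\sigma_n^2+n\mathbb E_0(r_nh^2\mathbf 1_{R^c})+o(1)$.

Let $\mathcal E$ be the event that the sum is at least this mean less a fixed $\eta>0$. Then $\mathbb Q(\mathcal E)\to1$. The relative entropy is at least $\mathbb Q(\mathcal E)\log\{1/\mathbb P(\mathcal E)\}-\log2$, so $\mathbb P(\mathcal E)\ge n^{-1+\delta-o(1)}>L^2/n$. Since $\eta$ is arbitrary, (12) follows.

**Step 4: the signal satisfies $\limsup|\theta_n|\le c$.** Suppose first that $\alpha<1/2$. The Hardy–Littlewood rearrangement inequality gives
$$|\theta_n|\le\{1+o(1)\}\frac{kG(u_n)}{\sqrt L}\int\varphi_ng_n .$$
By (6) and (11), the integral outside $[1/x_0,x_0]$ tends to zero as $x_0\to\infty$, uniformly in $n$.

Choose a measure-preserving map $\pi$ of $(0,1)$ with $|h|\mathbf 1_{R^c}=h^*\circ\pi$ almost everywhere. Apply (12) to $r_n=(r_*\mathbf 1_{[1/x_0,x_0]})(\pi/u_n)$, which is admissible by (4) because $r_*>0$ everywhere. This gives
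$$\int_{1/x_0}^{x_0}r_*\varphi_n^2\le1+o(1).$$
Together with (5), (6) and (11), it yields $\int_{1/x_0}^{x_0}\varphi_ng_n\le1/\kappa_\alpha+o(1)$, as required.

If $\alpha\ge1/2$, write $\mathbb E_1(h\mathbf 1_{R^c})=\int_{R^c}h(g-1)$. The part over $(u_n,1)$ has modulus at most $\chi_n/\sqrt n=1/k_n^*$, by Cauchy–Schwarz. On $(0,u_n)$ we have $0\le g-1\le g$ for large $n$. That part therefore has modulus at most $G(u_n)L^{-1/2}\int_0^1\varphi_ng_n$, which is $o(1/k)$ by (6), (8) and (11).

We may now assume $\sigma_n\to\sigma\le1$, $\rho_n\to\rho$ and $\theta_n\to\theta$, with $|\theta|<1$. If $\sigma<1$, then $\rho=1+\sigma^2$. If $\sigma=1$, then $\rho\ge1$, by (12) with $r_n=0$. Put $\lambda_*=1+\sigma^2$.

**Step 5: hubs produce eigenvalues at both ends.** We show that, for each $\delta\in(0,1)$, with high probability $\mathbf A'$ has at least $d+1$ eigenvalues above $\lambda_*-\delta$, and as many below $-\lambda_*+\delta$.

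Split $S^c$ into sets $I$ and $J$ of sizes $\lfloor n/L\rfloor$ and $N$. The rows $w_i=(\mathbf A'_{ij})_{j\in J}$, $i\in I$, are independent. By the definition of $\rho_n$, with high probability at least $d+1$ of them have $\|w_i\|^2\ge\rho_n$. Call the first $d+1$ such nodes hubs, and put $x_i=w_i/\|w_i\|$.

By Bernstein's inequality and a union bound, with high probability every $i\in I$ has at most $L$ marked pairs and $|\sum_{j\in J}\mathbf A_{ij}|\le CL$. So $x_i^\top\mathbf 1=O_P(L)$ for each hub. The hub rows are independent and have exchangeable coordinates. It follows that $x_i^\top x_{i'}\to0$ for distinct hubs, since a centred unit vector and a random permutation of another have mean squared inner product $1/(N-1)$.

Let $\mathbf M$ be the principal submatrix of $\mathbf A'$ on the hubs and $J$, with the entries between hubs set to zero. Those finitely many entries are independent of the selection and tend to zero, so removing them changes the eigenvalues by $o_P(1)$.

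Let $\tilde{\mathbf M}=\mathbf D\mathbf M\mathbf D$, where the diagonal matrix $0\prec\mathbf D\preceq\mathbf I$ shrinks each hub row to $\sqrt{\rho_n}\,x_i$ and equals one on $J$. For $\lambda>0$,
$$\mathbf D(\pm\mathbf M-\lambda)\mathbf D\succeq\pm\tilde{\mathbf M}-\lambda.$$
By Sylvester's law of inertia and Cauchy interlacing, it suffices to prove the claim for $\tilde{\mathbf M}$.

The matrix Bernstein inequality gives $\|\mathbf A\|=O_P(L)$. Apply Lemmas 2 and 4 to the $J\times J$ block, with $\beta_n=0$ and the marks within $J$. By Schur's formula, the hub block of $(\tilde{\mathbf M}-z)^{-1}$ tends to $-(z+\rho m)^{-1}\mathbf I$.

The symmetric measure with this transform has $\pm\lambda_*$ in its support. Indeed, if $\sigma<1$ then $m(\lambda_*)=-1$, so $\lambda_*$ is a pole. If $\sigma=1$, the measure has positive density on $(-2,2)$.

Take a continuous $F\ge0$, compactly supported in $(\lambda_*-\delta,\infty)$, with $F(\lambda_*)>0$. The hub block of $F(\pm\tilde{\mathbf M})$ tends to a positive multiple of the identity. So $F(\pm\tilde{\mathbf M})$ has rank at least $d+1$, which proves the claim.

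**Step 6: conclusion.** Adding $a_n\mathbf 1\mathbf 1^\top$ changes each count in Step 5 by at most one. The vectors $\hat v_1,\dots,\hat v_d$ belong to eigenvalues among the $d$ largest and $d$ smallest of $\mathbf W+a_n\mathbf I$. With high probability, therefore,
$$\Omega_d\le\nu_n\{|x|\ge\lambda_*-\delta\},$$
where $\nu_n$ is the spectral measure of that matrix at $v$.

By (9) and Lemmas 3 and 4, with $\beta_n=a_n$, we have $\nu_n\to\nu$ weakly. Since $\sigma\le1$ and $|\theta|<1$, the description of $\nu$ gives $\nu\{|x|\ge\lambda_*\}=0$. Let $\delta\to0$. ∎

### 6.4 A sufficient condition for recovery

We use two published results.

*Norm bound* (Benaych-Georges et al., 2020, after rescaling). Fix $s,t>0$. Let $\mathbf X$ be symmetric of order $N$, with independent centred entries of variance at most $s^2/N$ and modulus at most $t/\sqrt{\log N}$. For large $N$ and a universal constant $C$,
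$$\mathbb E\|\mathbf X\|\le2s+Ct/\sqrt{\max\{1,\log(t/s)\}}.\tag{13}$$

*Second eigenvalue* (Tikhomirov and Youssef, 2021, Theorem B). Let a symmetric matrix of order $n$ have independent entries on and above the diagonal. Suppose each is the product of a fixed bounded non-zero random variable and an independent $\mathrm{Bernoulli}(q_n)$ variable, where $q_n\to0$ and $nq_n\to\infty$. Let $s^2$ be the expected squared row norm. The second largest eigenvalue modulus is
$$\{1+o_P(1)\}(\vartheta+s^2/\vartheta),\qquad\vartheta^2=\max\{s^2,\ \max_i\|\mathrm{row}_i\|^2-s^2\}.\tag{14}$$

**Lemma 5.** *Let $k\asymp k_n^*$, $0\le f_n\le C/\sqrt L$ and $a_n=\mathbb E_0f_n$. Suppose*
$$na_n\to\infty,\qquad n\operatorname{Var}_0f_n\to\sigma^2>0,\qquad k(\mathbb E_1f_n-a_n)\to\theta.$$
*Let $\mathbf H$ be the null matrix with entries distributed as $f_n(U)-a_n$, and let $\mathbf K=\mathbf H+a_n\mathbf 1\mathbf 1^\top$. Suppose all eigenvalues of $\mathbf K$ but the largest have modulus at most $\Lambda+\sigma^2/\Lambda+o_P(1)$, where $\sigma\le\Lambda<\theta$. Then the conclusions of Theorem 1(b) hold, with $\Omega_2\to\omega^2:=1-\sigma^2/\theta^2$.*

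*Proof.* By (13), $\|\mathbf H\|=O_P(1)$. By (9), we may apply (13) to the block $\mathbf E$ of (10) with $s$ arbitrarily small, so $\|\mathbf E\|\to0$. Thus $\mathbf W=\mathbf K+\theta vv^\top+o_P(1)$ in norm.

The largest eigenvalue of $\mathbf W$ diverges. By interlacing, all but the largest two have modulus at most $\Lambda+\sigma^2/\Lambda+o_P(1)$, which is below $\lambda:=\theta+\sigma^2/\theta$. The atom of $\nu$ at $\lambda$ must therefore come from the second eigenvalue. By Lemma 3, this eigenvalue tends to $\lambda$, $v^\top\hat v_1\to0$ and, with a suitable sign, $v^\top\hat v_2\to\omega$.

It remains to locate the large entries of $\hat v_2$. We have $(\mathbf K-\lambda)\hat v_2=-\theta\omega v+o_P(1)$, and $\|(\mathbf K-\lambda)^{-1}\|\le C$ with high probability. Choose a polynomial $q$ with $|(x-\lambda)q(x)+\theta\omega|\le\delta$ on $[-2\sigma,2\sigma]$, and put $y=q(\mathbf H)v$. Lemma 2 gives
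$$\|(\mathbf H-\lambda)y+\theta\omega v\|\le\delta+o_P(1).$$
The vector $q(\mathbf H)\mathbf 1$ is exchangeable with norm $O_P(\sqrt n)$, so $\mathbf 1^\top y=O_P(\sqrt k)$. Hence $y$ is within $o_P(1)$ of the subspace $\mathbf 1^\perp$, on which $\mathbf K$ and $\mathbf H$ agree. It follows that
$$\|\hat v_2-y\|\le C\delta+o_P(1).\tag{15}$$

For fixed $l\ge1$, let $Z_i=\sum_{j\in S\setminus\{i\}}(\mathbf H^l)_{ij}$. We claim that
$$\mathbb EZ_i^2=O(k/n),\qquad\mathbb EZ_i^4=o(k/n).$$
Expand these moments over two or four walks from $i$. A term vanishes unless every edge is used at least twice. Suppose the union of the walks has $V$ vertices, $E\ge V-1$ edges and $t\ge1$ distinct endpoints. There are at most $k^tn^{V-1-t}$ labellings of this shape. Each has expectation $O(n^{-E})$, and $o(n^{-E})$ if some edge is used more than twice. So every shape contributes $O(k/n)$, and contributes $o(k/n)$ unless it is a tree with $t=1$. In such a tree all the walks cross the path from $i$ to their common endpoint, so four walks again contribute $o(k/n)$. This proves the claim.

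The fourth moment gives $\sum_{i\notin S}y_i^4=o_P(1/k)$. By Lemma 2, the diagonal entries of $q(\mathbf H)$ converge to a common constant, and they are all bounded by $\|q(\mathbf H)\|=O_P(1)$. With the second moment, this puts the restriction of $y$ to $S$ within $o_P(1)$ of a multiple of $v$.

Let $\delta\to0$ in (15). The restriction of $\hat v_2$ to $S$ is then $\omega v+o_P(1)$, and only $o_P(k)$ entries outside $S$ exceed $\omega/(2\sqrt k)$ in modulus. Hence $|\hat S\triangle S|=o_P(k)$.

Because p-values are bounded, replacing $\hat S$ by $S$ changes all the averages in Algorithm 1 by $o_P(1)$. By Hoeffding's inequality and $k/L\to\infty$, the averages over $S$ converge uniformly, to $\bar p$ for $i\in S$ and to $1/2$ otherwise. ∎

### 6.5 Proof of Theorem 2

Rescale so that $f_n(p)=L^{-1/2}\varphi(p/u_n)$. Write $\mu,\sigma,\tau$ for the quantities in (2), and let $\Lambda=\max(\sigma,\tau)$. By (6),
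$$n\mathbb E_0f_n=\sqrt L\int\varphi,\qquad n\operatorname{Var}_0f_n\to\sigma^2,\qquad k(\mathbb E_1f_n-\mathbb E_0f_n)\to b\mu.$$

Suppose $b\mu<\Lambda$. Omitting Step 4, Section 6.3 proves that $\Omega_d\to0$ whenever $\limsup|\theta_n|/\Lambda_n<1$. Conditioning on $R^c$ does not affect the last two limits, so $\sigma_n\to\sigma$ and $\theta_n\to b\mu$. Apply (12) to $h/\Lambda_n$ with $r_n(p)=r(p/u_n)$, where $r$ is bounded, has bounded support and satisfies $\int\Psi(r)<1$. This gives $\liminf\Lambda_n^2\ge\int r\varphi^2$. Such $r$ approach the supremum in (2), so $\liminf\Lambda_n\ge\Lambda$, as needed.

Suppose $b\mu>\Lambda$. Choose $t>0$ so that $r=e^{t\varphi^2}-1$ has $\int\Psi(r)=1$. Then
$$\int r=t\int(1+r)\varphi^2-1\le t(\sigma^2+\tau^2)-1 .$$
A row of $n$ independent copies of $f_n(U)$ has $\mathbb E\exp(tL\|\mathrm{row}\|^2)\le\exp(L\int r)$. Therefore
$$\mathbb P(\|\mathrm{row}\|^2\ge\sigma^2+\tau^2+\delta)\le n^{-1-t\delta}.$$
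By a union bound, $\sigma\le\vartheta\le\Lambda+o_P(1)$ in (14). The matrix in (14), scaled by $L^{-1/2}$, differs from $\mathbf K$ only on the diagonal, by $O(L^{-1/2})$. Lemma 5 now applies with $\theta=b\mu$. ∎

### 6.6 Proof of Theorem 1(b)

For $\alpha<1/2$, let $\varphi=\min(\psi,x_0)\mathbf 1_{(0,x_0]}$. Truncation does not increase $\sigma$ or $\tau$, and $\mu(\varphi)\uparrow\mu(\psi)$ as $x_0\to\infty$. So $\kappa(\varphi)<c\kappa_\alpha$ for large $x_0$, and Theorem 2 applies with $b=c\kappa_\alpha$.

For $\alpha\ge1/2$, put $\tilde g(p)=g(\max\{p,u_n\})$ and $f_n=\tilde g/(\sqrt n\chi_n)$. Both $\operatorname{Var}_0\tilde g$ and
$$\mathbb E_1\tilde g-\mathbb E_0\tilde g=\int(\tilde g-1)(g-1)$$
equal $\chi_n^2+O\{u_ng(u_n)^2\}$. By (7), the limits in Lemma 5 are $\sigma=1$ and $\theta=c$, and $\sup f_n=o(L^{-1/2})$. Also $na_n\sim k_n^*\to\infty$.

Letting $s\downarrow1$ and $t\downarrow0$ in (13) gives $\limsup\mathbb E\|\mathbf H\|\le2$. The semicircle law gives $\|\mathbf H\|\ge2-o_P(1)$, so $\|\mathbf H\|\to2$. By interlacing, Lemma 5 applies with $\Lambda=1$. ∎
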